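# Constant Overhead on Every Erasure Pattern: Linear Fountain Codes from a Short Seed and Deterministic Codes for Most Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper fountain codes over a fixed field $\mathbb F_q$ are studied on erasure patterns that are arbitrary, but independent of the seed and of the message. An explicit linear code with $k$ input symbols is generated from a seed of $O(\log k\log\log k)$ random symbols. On every pattern, its probability of decoding failure is within $1/\log k$ of that of a linear random fountain code. The seed is then removed. A deterministic nonlinear code with $\lfloor k^{3/2}\rfloor$ output symbols and polynomial-time encoding and decoding is constructed, for which any $k+\delta$ output symbols recover all but a fraction $q^{-\delta}+O((\log k)^{-1/2})$ of the messages. No linear code has this property.

## I. Introduction

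A fountain code [1] maps $k$ input symbols to a long stream of output symbols. The aim is to recover the input from any $k+\delta$ of them, with a small overhead $\delta$. LT codes [2] and Raptor codes [3] are the best known constructions.

Under maximum likelihood (ML) decoding, Raptor codes were observed in [4] to behave almost like linear random fountain codes, whose failure probability is at most $q^{-\delta}$. Lázaro, Liva, Paolini and Bauch bounded their failure probability through the weight enumerator of the outer code [5], [6]. As noted in [5], these bounds hold for all erasure statistics. The reason is that every output symbol is generated from fresh randomness, which the receiver must know. Standardized codes use a fixed pseudorandom rule instead [7], and the proofs do not cover it. This raises the question of how much randomness is needed to have constant overhead on every erasure pattern.

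Random selection arguments from the theory of arbitrarily varying channels show that a logarithmic seed suffices [8], and that no seed is needed if the error is averaged over messages [9]. They do not give explicit codes. Cheraghchi [10] obtained explicit ensembles from linear extractors. With the extractors of [11], his method gives polylogarithmic overhead from $O(\log^3 n)$ random bits, where $n$ is the code length. Repeatedly extracting a constant fraction of the rank costs roughly $\log^2 n$ bits. The ensembles of [12] have constant size, and the codes of [13] for oblivious errors need no shared seed, but both leave a constant gap to capacity. Deterministic codes are also known for memoryless channels [14]. In particular, Reed–Muller codes need an overhead of at most $n^{1/2+o(1)}$ on the binary erasure channel [15].

In this paper three results are obtained, for every fixed $q$.

1. An outer code is generated from a short seed so that, after any fixed linear map, its rank has nearly the same distribution as for a random code. The construction also gives an explicit list of polynomially many $k\times h$ matrices such that every $k$-dimensional subspace is mapped bijectively by one of them. To our knowledge, earlier explicit lists of polynomial size need a growing field or more than $k$ rows [16]–[18].
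2. A linear fountain code with a seed of $O(\log k\log\log k)$ symbols matches the failure probability of the linear random fountain code up to $1/\log k$, on every pattern.
3. A deterministic nonlinear code of length $\lfloor k^{3/2}\rfloor$ has constant overhead on every pattern, for most messages, with polynomial-time decoding.

The seed in the second result exceeds our lower bound by a factor $\log\log k$, and we do not close this gap. All results are asymptotic, and the constants are far too large for practical use.

Section II fixes the notation. Section III treats linear codes with a short seed, and Section IV treats deterministic codes. Section V concludes the paper.

## II. Preliminaries

Constants depend only on $q$, and $\log$ has base 2. A *seed* is a string of independent uniform symbols of $\mathbb F_q$ known to the encoder and the decoder. A matrix is *explicit* if a deterministic algorithm computes it from the seed in time polynomial in its size and the seed length. The length of a string $s$ is $|s|$.

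As in [5], a linear fountain code maps $\mathbf u\in\mathbb F_q^k$ to $h$ intermediate symbols $\mathbf v=\mathbf u\mathbf G_{\rm o}$, and then to $n$ output symbols $\mathbf c=\mathbf v\mathbf G_{\rm LT}$. An *erasure pattern* is the set $S$ of indices of the received symbols. It is known to the decoder and may depend on the construction, but not on the seed or the message. We denote by $\tilde{\mathbf G}$ the columns of $\mathbf G_{\rm o}\mathbf G_{\rm LT}$ indexed by $S$. ML decoding fails when $\operatorname{rank}\tilde{\mathbf G}<k$, and $\mathsf P_{\mathsf F}$ is the probability of this event.

A uniformly random $k\times(k+\delta)$ matrix, with $\delta\ge0$, has rank less than $k$ with probability

$$\mathsf P_{\rm rand}(\delta)=1-\prod_{i=\delta+1}^{k+\delta}(1-q^{-i})\le q^{-\delta}.\tag{1}$$

Two random variables are *$\varepsilon$-close* if their total variation distance is at most $\varepsilon$.

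## III. Error Probability with a Short Seed

The following theorem provides the outer code.

**Theorem 1.** *Let $1\le k\le h$, $h\ge2$, $0<\varepsilon\le1/2$ and $\sigma=\log((\log h)/\varepsilon)$.*

*(a) There is an explicit $k\times h$ matrix $\mathbf G_{\rm o}$, with a seed of $O(\sigma\log h+\sigma^3)$ symbols, with the following property. For every fixed matrix $\mathbf A$ with $h$ rows and rank $m$, the rank of $\mathbf G_{\rm o}\mathbf A$ is $\varepsilon$-close to the rank of a uniformly random $k\times m$ matrix.*

*(b) A list of $h^{O(1)}$ matrices of size $k\times h$ can be computed in time $h^{O(1)}$ such that, whenever $m\ge k$, some member $\mathbf G$ satisfies $\operatorname{rank}(\mathbf G\mathbf A)=k$.*

The proof encloses the code between a growing chain of subcodes and a shrinking chain of supercodes. Rank defects are pushed toward the middle, where they cancel. This scheme is modeled on the sorting and selection networks of [19], [20].

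*Proof.* Let $\eta=2^{-10}$. Apply Lemma 1 in the Appendix with accuracy $\eta/2$, obtaining a constant $C$ and maps $\Gamma_\lambda$. Let $d=4^a\ge C$ and $\Delta=8^a$, where the integer $a\ge1$ is fixed at the end. Let $U=\{\mathbf v:\mathbf v\mathbf A=0\}$, which has codimension $m$. We first assume that $e=k-m$ satisfies $|e|\le d/2$.

Let $M$ be the least power of two with $M\ge\max(h,\Delta)$. Define

$$V=\mathbb F_q^h\oplus\mathbb F_q^{M-k}\oplus\mathbb F_q^{M-h+k},\qquad \tilde U=U\oplus0\oplus\mathbb F_q^{M-h+k}.$$

These spaces have dimensions $2M$ and $M+e$.

*Cuts.* Let $b$ be a multiple of $d$, and let $X\subset Y$ be subspaces with $b\le\dim(Y/X)\le4b$. Embed $Y/X$ in $\mathbb F_q^{4b}$. A *cut of size $b$* returns a subspace $Y'$ with

$$X\subset Y'\subset Y,\qquad \dim Y'=\dim Y-b,\qquad \Gamma_\lambda(Y'/X)=0.$$

The embedding and $Y'$ are chosen by fixed rules that do not involve $U$.

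For a subspace $W$, let $K$ be the image of $W\cap Y$ in $Y/X$. Its dimension is $\kappa=\dim(W\cap Y)-\dim(W\cap X)$. The same quantity for $Y'$ is

$$\kappa'=\dim\big(K\cap(Y'/X)\big)\le\kappa-\dim\Gamma_\lambda(K).$$

The cut *succeeds* if

$$\kappa'\le\kappa-(1-\eta/2)\min(\kappa,b).\tag{2}$$

For a fresh uniform $\lambda\in\mathbb F_{q^d}$, it fails with probability at most $q^{-d/C}$.

*The chains.* Let $b_j=M/2^j$. At depth $t$ we maintain subspaces

$$0=L_0\subset\dots\subset L_t\subset H_t\subset\dots\subset H_0=V,$$

with $\dim L_j=M-b_j$ and $\dim H_j=M+b_j$. Two operations are used.

- A *rebuild* starts from $Y=H_{t-1}$ and makes three successive cuts of size $b_t$. Each has $X=L_{t-1}$ and a fresh $\lambda$. The first result becomes $H_t$ and the third becomes $L_t$.
- A *sweep* acts on all $j$ of one parity with $1\le j<t$. It replaces $L_j$ by the cut of size $b_{j+1}$ of $L_{j-1}\subset L_{j+1}$. It replaces $H_j^\perp$ by the cut of the same size of $H_{j-1}^\perp\subset H_{j+1}^\perp$. All cuts of a sweep share one fresh $\lambda$.

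A *pass* consists of an odd sweep, an even sweep and a rebuild. Round $t$ creates level $t$ by a rebuild and then makes three passes. We run rounds $1,\dots,T$, where $b_T=d$. In total, $18T$ values of $\lambda$ are drawn.

*Defects.* Success refers to $W=\tilde U$, or to $W=\tilde U^\perp$ for the cuts of the spaces $H_j^\perp$. Put

$$x_j=\dim(L_j\cap\tilde U),\qquad y_j=\dim(H_j^\perp\cap\tilde U^\perp),\qquad z_j=x_j+y_j,$$

$$\Phi=\sum_{j=1}^t32^{\,t-j}z_j .$$

Note that $z_0=0$ and $\dim(H_j\cap\tilde U)=b_j+e+y_j$.

Consider a rebuild with $b=b_t$ and $z_{t-1}\le b/4$, in which all three cuts succeed. The initial value of $\kappa$ is $2b+e+y_{t-1}-x_{t-1}$, which lies in $[5b/4,11b/4]$. By (2), each cut gives $\kappa'\le\max(\kappa-b,0)+\eta b$. The first cut therefore yields $y_t\le y_{t-1}+\eta b$. After the second cut $\kappa\le b$, and after the third $\kappa\le\eta b$. Hence

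$$z_t\le z_{t-1}+2\eta b_t.\tag{3}$$

Consider next a sweep with $\Phi\le b_t/4$, so that $\kappa\le b$ in each cut. A successful cut makes $x_j\le x_{j-1}+(\eta/2)x_{j+1}$, and every cut leaves $x_j\le x_{j+1}$. The same holds for $y_j$.

Give the two cuts at level $j$ the weights $32^{t-j}x_{j+1}$ and $32^{t-j}y_{j+1}$. These are determined before $\lambda$ is drawn. The sweep *succeeds* if its failed cuts carry at most a fraction $\eta/2$ of the total weight. By Markov's inequality it fails with probability at most

$$p=2q^{-d/C}/\eta .$$

After a successful sweep, the updated levels contribute to the potential at most

$$\sum_j32^{\,t-j}(z_{j-1}+\eta z_{j+1})\le\Big(\frac1{32}+32\eta\Big)\Phi=\frac{\Phi}{16},$$

where $\Phi$ is the value before the sweep.

Suppose that all sweeps and rebuilds succeed. After the two sweeps of a pass, the levels below $t$ contribute at most $\Phi/16+17\Phi/256=33\Phi/256$. By (3), the pass then replaces $\Phi$ by at most

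$$\frac{33}{32}\cdot\frac{33}{256}\,\Phi+2\eta b_t\le\frac\Phi7+2\eta b_t.$$

We claim that $\Phi\le3\eta b_t$ at the end of round $t$. This is trivial for $t=0$. If it holds for $t-1$, the first rebuild of round $t$ gives

$$\Phi\le33\cdot6\eta b_t+2\eta b_t=200\eta b_t.$$

Three passes reduce this to at most $(200/343+7/3)\eta b_t<3\eta b_t$. Throughout the round we have $\Phi\le(17/16)^2\,200\eta b_t<b_t/4$, so the conditions used above hold. This proves the claim.

At the end, level $j=T-a$ has $b_j=\Delta$ and $z_j\le32^{-a}\cdot3\eta\,4^a<1$. Thus $L=L_j$ and $H=H_j$ satisfy

$$L\cap\tilde U=0,\qquad H+\tilde U=V.\tag{4}$$

*The matrix.* For $X\subset V$, let $X^\circ$ be the projection onto $\mathbb F_q^h$ of those vectors of $X$ whose middle component is zero. By (4),$$L^\circ\cap U=0,\qquad H^\circ+U=\mathbb F_q^h,\qquad \dim L^\circ\ge k-\Delta,\qquad \dim H^\circ\le k+\Delta.$$

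For the dimension bounds we used that $L$ meets the last summand trivially and that $H$ projects onto the middle one.

Let $k_0=\max(k-\Delta,0)$. Take $k_0$ independent vectors of $L^\circ$ as the first rows of $\mathbf G_{\rm o}$. Complete them to a basis of $H^\circ$ with at most $2\Delta$ further vectors. The other $k-k_0\le\Delta$ rows are independent uniform linear combinations of these further vectors. If the dimension bounds fail, output the zero matrix.

Under (4), the first $k_0$ rows are independent modulo $U$. The others are uniform modulo $U$ and those rows. So $\operatorname{rank}(\mathbf G_{\rm o}\mathbf A)$ is distributed as the rank of a uniform $k\times m$ matrix conditioned on its first $k_0$ rows being independent. By (1), this conditioning excludes probability at most $q^{-d/2}$.

If $|k-m|>d/2$, replace $U$ by a superspace of codimension $k+d/2$ or a subspace of codimension $k-d/2$, as appropriate. Full rank modulo the new space implies full rank modulo $U$. In every case the total variation distance is therefore at most $18Tp+2q^{-d/2}$.

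Since $T\le\log h+a$, this is at most $\varepsilon$ for some $d=O(\sigma)$. The seed has at most $18Td+2\Delta^2$ symbols, which proves (a).

For (b), take a constant $d$ with $p<1$. The seed then has $O(\log h)$ symbols. Each step succeeds with positive conditional probability, and the last step then gives rank $k$ with positive probability. It suffices to list all seeds. ∎

An inner code of degree one turns this outer code into a fountain code of exponential length.

**Theorem 2.** *Let $k\ge2$, $0<\varepsilon\le1/2$ and $\sigma=\log((\log k)/\varepsilon)$. There is a linear fountain code with $q^k$ output symbols and a seed of $O(\sigma\log k+\sigma^3)$ symbols. Each column of its generator matrix is computable in time polynomial in $k/\varepsilon$. For every pattern $S$, the rank of $\tilde{\mathbf G}$ is $\varepsilon$-close to the rank of a uniformly random $k\times|S|$ matrix. In particular, if $|S|=k+\delta$ with $\delta\ge0$, then*

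$$|\mathsf P_{\mathsf F}-\mathsf P_{\rm rand}(\delta)|\le\varepsilon .$$

*Proof.* Let $g=\lceil\log_q(4/\varepsilon)\rceil$, and let $h$ be the least power of $q$ with $h\ge2k(k+g)^2/\varepsilon$. Take $\mathbf G_{\rm o}$ from Theorem 1 with error $\varepsilon/4$.

Index the intermediate symbols by $\mathbb F_h$, and the output symbols by the polynomials $f$ over $\mathbb F_q$ of degree less than $k$. Add a uniform $\alpha\in\mathbb F_h$ to the seed and set $c_f=v_{f(\alpha)}$. The seed length is as stated because $\log h=O(\log k+\sigma)$.

If $|S|\le k+g$, the values $f(\alpha)$, $f\in S$, are distinct except with probability $k(k+g)^2/(2h)\le\varepsilon/4$. Theorem 1 then gives distance at most $\varepsilon/2$. If $|S|>k+g$, apply this to a subset of size $k+g$. Both ranks then equal $k$ except with probability at most $\varepsilon/2+q^{-g}<\varepsilon$. ∎

The choice $\varepsilon=1/\log k$ gives a seed of $O(\log k\log\log k)$ symbols.

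Some randomness is necessary for linear codes. Suppose that $k\ge2$ and that the seed takes $N$ values. Choose an independent uniform nonzero message for each value. A given position vanishes in all $N$ resulting codewords with probability at least $(q+1)^{-N}$. Hence some pattern with at least $n(q+1)^{-N}$ symbols defeats every seed.

For $n=q^k$, constant overhead thus requires $N=\Omega(k)$, that is, a seed of length $\Omega(\log k)$. For $N=1$, there is a pattern with at least $n/(q+1)$ symbols on which any decoder recovers at most a fraction $1/q$ of the messages.

## IV. Case of a Deterministic Encoder

The last obstruction disappears for nonlinear codes, because the seed can be taken from the message.

**Theorem 3.** *For all large $k$ and $n=\lfloor k^{3/2}\rfloor$, there are a deterministic encoder $\mathbb F_q^k\to\mathbb F_q^n$ and a deterministic decoder, both running in time polynomial in $k$, with the following property. For every $\delta\ge0$ and every pattern $S$ with $|S|=k+\delta$, the fraction of messages not recovered is at most*

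$$q^{-\delta}+O\big((\log k)^{-1/2}\big).$$

The overhead is optimal up to an additive constant, since $k-j$ symbols can identify at most a fraction $q^{-j}$ of the messages.

The construction borrows control positions from [13], a seed drawn from the source from [21], and protection against additive changes from [22]. The additional difficulty is that no received symbol may be wasted. We therefore send too few control symbols to determine the seed, and let the decoder try all remaining possibilities. Theorem 1 makes the seed short enough for this list to be polynomial.

We use the Weil bound in the following form [23]. Let $\psi$ be a nontrivial additive character of $\mathbb F_Q$. Let $f$ be a rational function with $N$ poles, counted with multiplicity, one of which has order prime to the characteristic. Then

$$\Big|\sum_x\psi(f(x))\Big|\le2N\sqrt Q,\tag{5}$$

where $x$ runs over the elements of $\mathbb F_Q$ that are not poles.

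*Proof.* Let $\ell=\lceil\log_qk\rceil$. Choose $t$ such that $\mu=k/q^t$ lies in $[\ell^{3/2},q\ell^{3/2})$, and put $\nu=\lceil\mu\rceil+2\ell$. The decoder discards surplus symbols, so we may assume $\delta\le\ell$.

*Encoder.* Identify the positions with distinct points $(a,b)\in\mathbb F_{q^t}^2$, at most $\lceil n/q^t\rceil=k^{1/2+o(1)}$ of them on each vertical line. Split the message into parts $(y,\zeta,s,\mathbf w)$, used as follows.

- The part $y=(y_1,y_2)\in\mathbb F_{q^t}^2$ assigns to each position the *offset* $b-y_1a-y_2$. The *control set* $T_y$ consists of the positions of offset zero. Distinct control sets share at most one position.
- The part $\zeta$ is the seed of the code of Theorem 2 with $\nu$ input symbols and $\varepsilon=1/\ell$. Thus $2\le|\zeta|=O(\log^3\ell)$. Let $\mathbf P_\zeta$ consist of the first $n$ columns of its generator matrix.
- The part $s=(\rho,x)$ has $\nu$ symbols.
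- The part $\mathbf w$ has the remaining $k_1=k-2t-|\zeta|-\nu$ symbols.

For $\theta=(y,\zeta,\rho)$, let $\mathbf E_\theta$ be the $k_1\times n$ matrix formed by three groups of rows.

- Split $\mathbb F_{q^t}$ into $8\ell q^{|\zeta|}=k^{o(1)}$ sets whose sizes differ by at most one, and assign $8\ell$ of them to each value of $\zeta$. The positions whose offsets lie in one such set form a *class*. The rows of $\mathbf B_{y,\zeta}$ are the indicators of the classes assigned to $\zeta$.
- A 20-wise independent hash function, with a seed of $O(\ell)$ symbols, divides the positions into $r=q^{\lceil\ell/4\rceil}$ *buckets*. The rows of $\mathbf R$ are their indicators.
- The other $k_1-r-8\ell$ rows form the matrix $\mathbf G$ of Theorem 1 with $h=n$ and error $\varepsilon_0=2^{-\ell^{1/3}}$.

The string $\rho$ consists of the seeds of $\mathbf R$ and $\mathbf G$, so $|\rho|=O(\ell^{4/3})$. We regard $x$ as an element of $\mathbb F_Q$, where $Q=q^{\nu-|\rho|}\ge q^{0.9\mu}$.

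Set $\rho_0=1$. Choose distinct positive integers $e(i,j)\equiv1\pmod q$, of size $k^{O(1)}$, for $1\le i\le n$ and $0\le j\le|\rho|$. With $\operatorname{Tr}$ the trace from $\mathbb F_Q$ to $\mathbb F_q$, and $0^{-1}=0$, the output symbols are

$$c_i=\begin{cases}(s\mathbf P_\zeta)_i,& i\in T_y,\\[2pt] (\mathbf w\mathbf E_\theta)_i+\operatorname{Tr}\Big(\sum_{j}\rho_j\,x^{-e(i,j)}\Big),& i\notin T_y.\end{cases}$$

*Decoder.* Let $m_y=|S\cap T_y|$. Call $\theta$ *admissible* if the following three conditions hold.

(i) $|m_y-\mu|\le\ell$.

(ii) The columns of $\mathbf P_\zeta$ in $S\cap T_y$ are independent.

(iii) The rows of $\mathbf E_\theta$ are independent on $S\setminus T_y$.

The decoder runs through all $(y,\zeta)$ satisfying (i) and (ii). For each, it lists the $q^{\nu-m_y}\le q^{3\ell+1}$ values of $s$ that match the control symbols. Whenever (iii) holds, it solves for $\mathbf w$. This finds in polynomial time all admissible messages consistent with the received word. The decoder outputs the message if there is exactly one.

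For later use, note that (i) implies

$$\ell\le|S\setminus T_y|-k_1=\delta+2t+|\zeta|+\nu-m_y\le7\ell.\tag{6}$$

*Most messages are regular.* Call $\theta$ *regular* if it is admissible and also satisfies the following two conditions.

(iv) For every $y'$ satisfying (i), the set $S\cap T_{y'}$ meets at least $3m_{y'}/4$ buckets.

(v) For every $\zeta'\ne\zeta$, no nonzero vector supported on $S\setminus T_y$ is orthogonal to all rows of $\mathbf E_\theta$ and $\mathbf B_{y,\zeta'}$.

Let the message be uniform. The values $y_1a+y_2$ are uniform and pairwise independent for distinct $a$. So $m_y$ has mean $\mu+o(1)$ and variance at most its mean. By Chebyshev's inequality, (i) fails with probability $O(\ell^{-1/2})$. Given (i), Theorem 2 shows that (ii) fails with probability at most $1/\ell+q^{-\ell}$.

In the same way, the number of positions of $S$ in a class has mean $k^{1-o(1)}$, and variance at most $k^{1/2+o(1)}$ times its mean. Apply Chebyshev's inequality and a union bound, first to the classes and then to the buckets within them. Except with probability $k^{-1/2+o(1)}$, every class and every bucket share $k^{3/4-o(1)}$ positions of $S$. Under (i), they then share a position outside $T_y$.

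In that event the rows of $\mathbf R$, $\mathbf B_{y,\zeta}$ and $\mathbf B_{y,\zeta'}$ are independent on $S\setminus T_y$ for each $\zeta'\neq\zeta$. Indeed, evaluating a vanishing combination on a class assigned to a third value shows that the bucket coefficients are zero. The class coefficients are then zero as well.

Now apply Theorem 1 to $\mathbf G$, whose seed has not yet been used. Let the columns of $\mathbf A$ be a basis of the vectors supported on $S\setminus T_y$ and orthogonal to $\mathbf R$ and $\mathbf B_{y,\zeta}$. By (6), their number exceeds the number of rows of $\mathbf G$ by at least $\ell$. So (iii) fails with probability at most $\varepsilon_0+q^{-\ell}$.

Imposing orthogonality to $\mathbf B_{y,\zeta'}$ removes $8\ell$ dimensions. This leaves at least $\ell$ fewer columns than $\mathbf G$ has rows. So (v) fails with probability at most $q^{|\zeta|}(\varepsilon_0+q^{-\ell})=O(1/\ell)$.

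Finally, if (iv) fails for some $y'$, then $S\cap T_{y'}$ contains ten disjoint pairs, each within one bucket. This has probability at most $q^{2t}(2\mu)^{20}r^{-10}\le k^{-1/2+o(1)}$. Altogether, $\theta$ is regular except with probability $O(\ell^{-1/2})$.

*False candidates.* Fix a regular $\theta$, and let $x$ and $\mathbf w$ be uniform. Write the received word as $\mathbf o_\theta(x)+\mathbf w\bar{\mathbf E}_\theta$. Here $\bar{\mathbf E}_\theta$ is $\mathbf E_\theta$ restricted to $S$, with its control columns set to zero.

For admissible $\theta'=(y',\zeta',\rho')$, let $Z_{\theta'}\subset\mathbb F_q^S$ be the space orthogonal to the rows of $\bar{\mathbf E}_{\theta'}$. It has dimension

$$D=\delta+2t+|\zeta|+\nu .$$

Let $\chi$ be a nontrivial additive character of $\mathbb F_q$. By character orthogonality, the probability over $\mathbf w$ that the decoder finds a message with parameters $(\theta',x')$ is

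$$q^{-D}\sum_{\mathbf z\in Z_\theta\cap Z_{\theta'}}\chi\big(\mathbf z\cdot(\mathbf o_\theta(x)-\mathbf o_{\theta'}(x'))\big).\tag{7}$$

Suppose that $\mathbf z$ is nonzero outside $T_y$. Then, for $x\neq0$, the quantity $\mathbf z\cdot\mathbf o_\theta(x)$ is the trace of a rational function of $x$. The exponents $e(i,j)$ are distinct and $\rho_0=1$, so this function has a pole at $0$ of order prime to $q$. By (5),

$$\big|\mathbb E_x\,\chi(\mathbf z\cdot\mathbf o_\theta(x))\big|\le k^{O(1)}Q^{-1/2}\le\xi,\qquad \xi:=q^{-0.4\mu}.\tag{8}$$

The same bound holds with $\theta'$ in place of $\theta$. We sum (7) in three cases.

*Case 1: $y'\ne y$.* By (6), the vectors supported on $S\cap T_{y'}$ have codimension at most $7\ell$ in $Z_{\theta'}$. By (iv), the rows of $\mathbf R$ impose at least $3m_{y'}/4-1$ independent constraints on these vectors. Hence

$$\dim(Z_\theta\cap Z_{\theta'})\le7\ell+m_{y'}/4+1\le\mu/3.$$

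Average (7) over independent $x$ and $x'$. The term $\mathbf z=0$ equals one. There are at most $q-1$ other terms supported on $T_y\cap T_{y'}$. They occur only when the two lines meet in $S$, which happens for at most a fraction $m_y/q^t$ of all $y'$. Each remaining term has modulus at most $\xi$, by (8) for $x$ or for $x'$.

There are at most $q^{D-\delta}$ pairs $(\theta',x')$. The expected number of candidates in this case is therefore at most

$$q^{-\delta}\big(1+m_yq^{1-t}+q^{\mu/3}\xi\big).$$

*Case 2: $y'=y$ and $\zeta'\ne\zeta$.* By (v), the space $Z_\theta\cap Z_{\theta'}$ consists exactly of the vectors supported on $S\cap T_y$. Thus (7) equals $q^{m_y-D}$ if the control symbols agree, and zero otherwise. For each $\zeta'$, at most $q^{\nu-m_y}$ values of $s'$ agree. The contribution is at most $q^{|\zeta|+\nu-D}\le q^{-2t}$.

*Case 3: $y'=y$ and $\zeta'=\zeta$.* Now $s'=s+\beta$, where $\beta=(\beta_1,\beta_2)$ lies in a fixed space of dimension $\nu-m_y$. By (iii), a false candidate has $\beta\ne0$. Fix $\beta$, and with it $\rho'=\rho+\beta_1$. The $q^{m_y}$ terms of (7) supported on $T_y$ equal one.

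Every other term involves the trace of

$$\sum_{i\in S\setminus T_y}\ \sum_j z_i\Big(\rho_jx^{-e(i,j)}-\rho'_j(x+\beta_2)^{-e(i,j)}\Big).$$

If $\beta_2\ne0$, the second part cannot cancel the pole at $0$. If $\beta_2=0$, a pole at $0$ survives because $\rho\ne\rho'$. In both cases its order is prime to $q$, so by (5) the average over $x$ has modulus at most $\xi$. Summing over $\beta$ gives at most

$$q^{\nu-m_y}(q^{m_y-D}+\xi)\le q^{-2t}+q^{3\ell+1}\xi.$$

The three cases add up to at most $q^{-\delta}+k^{-1+o(1)}$. The decoder can fail only if $\theta$ is not regular or a false candidate exists. This completes the proof. ∎

## V. Conclusions

Constant overhead on every erasure pattern does not require fresh randomness for each output symbol. Explicit linear codes attain it with $O(\log k\log\log k)$ shared random symbols in total. Nonlinear codes of length $\lfloor k^{3/2}\rfloor$ attain it with none, when the error is averaged over messages. Both statements concern patterns chosen independently of the seed and the message. It remains open whether an explicit linear code can do the same with a seed of length $O(\log k)$, and whether the additive term in Theorem 3 can be made polynomially small.

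## Appendix

The next lemma supplies the cuts in the proof of Theorem 1. It relies on the explicit dimension expanders of Bourgain and Yehudayoff [24], obtained from monotone expanders as in [25]. Their result is as follows. There are absolute constants $D_0$ and $c_0>0$ such that, for every $n$, one can compute in polynomial time linear maps $M_1,\dots,M_{D_0}$ of $\mathbb F_q^n$ with

$$\dim\Big(V+\sum_iM_iV\Big)\ge(1+c_0)\dim V\qquad\text{whenever }\dim V\le n/2.$$

**Lemma 1.** *Let $\eta<1$ be a power of $1/2$. There is a constant $C=C(q,\eta)$ with the following property. For every power of two $d\ge C$ and every positive multiple $b$ of $d$, there are explicit linear maps $\Gamma_\lambda:\mathbb F_q^{4b}\to\mathbb F_q^b$, $\lambda\in\mathbb F_{q^d}$, such that every subspace $K$ satisfies*

$$\Pr_\lambda\{\dim\Gamma_\lambda(K)<(1-\eta)\min(\dim K,b)\}\le q^{-d/C}.$$

*Proof.* Put $\gamma=\eta/2$. We first build a constant number of maps of which one is good for $K$, and then interpolate between them.

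*Step 1: halving the length.* Suppose $\dim V>n/2$, and let $X=(V+\sum_iM_i^{\mathsf T}V)^\perp$. Then $X+\sum_iM_iX\subset V^\perp$, so $\dim X\le(n-\dim V)/(1+c_0)$. Add the transposes and the identity to the family. There is then a constant $c_1\in(0,1)$ such that, for every $V$, some member $M$ satisfies

$$\dim(V+MV)-\dim V\ge c_1\min(\dim V,\,n-\dim V).\tag{9}$$

Consider the maps sending $(\mathbf a,\mathbf b)\in\mathbb F_q^{2n}$ to $\mathbf a$, to $\mathbf b$, and to $\mathbf a+M\mathbf b$ for each member $M$. Let $K$ have dimension $w$, and let $w/2+g$ be the largest rank of these maps on $K$. The spaces

$$K_1=\{\mathbf a:(\mathbf a,0)\in K\},\qquad K_2=\{\mathbf b:(0,\mathbf b)\in K\}$$

have dimensions in $[w/2-g,\,w/2+g]$. Both $K_1+K_2$ and $K_1+MK_2$ have dimension at most $w/2+g$, and both contain $K_1$. Hence $\dim(K_2+MK_2)\le w/2+3g$. Applying (9) to $K_2$ gives

$$g\ge(c_1/5)\min(w/2,\,n-w/2).$$

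Call the ratio of the dimension of a subspace to the ambient dimension its *rate*. We have shown that one of the maps takes a subspace of rate $R$ to one of rate at least $\min\{(1+c_1\gamma/5)R,\,1-\gamma\}$.

*Step 2: a constant family.* Choose $j$ with $(1+c_1\gamma/5)^{j+2}\ge4/\gamma$. Composing $j+2$ halving maps gives a constant number of maps $\mathbb F_q^{4b}\to\mathbb F_q^{b/2^j}$. On any subspace of dimension $w'$, one of them has rank at least

$$2^{-j}\min\{w'/\gamma,\ (1-\gamma)b\}.$$

Let $Y_1,\dots,Y_N:\mathbb F_q^{4b}\to\mathbb F_q^b$ be all juxtapositions of $2^j$ such maps. Given $K$, put $w_0=\min(\dim K,b)$. Choose the components one at a time, each maximizing the rank on the common kernel in $K$ of the previous ones. While this kernel has dimension at least $\gamma w_0$, each component adds rank at least $2^{-j}(1-\gamma)w_0$. It follows that some $Y_i$ has rank $w\ge(1-\gamma)w_0$ on $K$.

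*Step 3: interpolation.* Let $Q=q^d\ge N$, and identify $\mathbb F_q^b$ with $\mathbb F_Q^{b/d}$. Let $\Gamma_\lambda$ be the polynomial in $\lambda$ of degree less than $N$ that takes the values $Y_1,\dots,Y_N$ at $N$ fixed points of $\mathbb F_Q$. We may assume $w>0$. Restrict to a $w$-dimensional subspace of $K$ on which some $\Gamma_{\lambda_0}$ is injective. Then $\Gamma_\lambda$ is a matrix with $w$ columns and entries in $\mathbb F_Q[\lambda]$.

For $0\le i<d$, raise all entries to the power $q^i$, and say that the resulting rows have *twist* $i$. The conjugates of a basis of $\mathbb F_Q$ over $\mathbb F_q$ form an invertible matrix. Therefore, at each $\lambda\in\mathbb F_Q$, the $\mathbb F_q$-rank of $\Gamma_\lambda$ equals the $\mathbb F_Q$-rank of all these rows together.

Choose $w$ rows that are independent at $\lambda_0$. Shifting their twists cyclically gives $d$ square matrices, all invertible at $\lambda_0$. Let $\mathbf J(\lambda)$ be their block diagonal sum. It has exactly $w$ rows of each twist. So $\det\mathbf J$ is a nonzero polynomial of degree at most

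$$(N-1)w\sum_{i<d}q^i<NwQ.$$

Suppose that $\Gamma_{\lambda_1}$ has rank less than $(1-\gamma)w$. Then the left kernel of $\mathbf J(\lambda_1)$ has dimension at least $\gamma dw$. Only $(\gamma d-1)w$ rows have twist below $\gamma d-1$. Hence there are $w$ independent kernel vectors that involve only rows of twist at least $\gamma d-1$.

For any polynomial $f$,

$$f(\lambda)^{q^i}-f(\lambda_1)^{q^i}=\big(f(\lambda)-f(\lambda_1)\big)^{q^i}.$$

The corresponding $w$ combinations of rows of $\mathbf J(\lambda)$ are thus divisible by $(\lambda-\lambda_1)^{q^{\gamma d-1}}$. So $\lambda_1$ is a root of $\det\mathbf J$ of multiplicity at least $wq^{\gamma d-1}$.

Such points form at most a fraction $Nq^{1-\gamma d}$ of $\mathbb F_Q$, which is at most $q^{-d/C}$ for large $C$. At all other points the rank is at least $(1-\gamma)^2w_0\ge(1-\eta)w_0$. ∎

Step 1 is essentially the condenser for affine sources of Li and Zhong [26]. The interpolation in Step 3 is the curve merger of Dvir and Wigderson [27], which was analyzed through multiplicities in [28]. The proof above uses determinants instead, and bounds the loss relative to the rank.
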